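\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,tikz}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\load}{\operatorname{load}}

\begin{document}

\title{The longest route in a congested graph of given diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many edges a route can have in a Wardrop equilibrium of unit mass on an undirected graph of diameter at most $d$. For local costs between $1$ and $1+\kappa s^\beta$, where $s$ is the flow on the edge, the support estimate of Chang-Lara and Zapeta-Tzul gives $(1+\kappa)d$. We show that, for all $d\geq1$ and $\kappa\geq3$ and up to constants depending only on $\beta$, the worst case is
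\[
\kappa^{\theta_d}\max\{1,\,d-2\lfloor\log_p\ln\kappa\rfloor\},\qquad p=1+1/\beta,
\]
with explicit exponents $\theta_d<1$. For $\beta=1$ these are $\frac13,\frac12,\frac23,\frac34,\frac56,\frac78,\ldots$ We also find the worst case for convex non-local potentials with the same growth and $d\geq2$, where the exponents are strictly larger. The upper bounds hold for every transport plan, and the matching examples have a single source and a single target.
\end{abstract}
\subjclass[2020]{90B20, 05C35, 91A14}
\keywords{Wardrop equilibria, Beckmann problem, support of the edge flow, diameter}

\maketitle

\section{Introduction}

We study how long the routes of rational agents can become when a graph is congested. One unit of mass travels over a finite graph, the edge flow determines the cost of each edge, and every agent follows a cheapest path for these costs. Such a configuration is a \textit{Wardrop equilibrium} \cite{W}, and its edge flow is described by the \textit{Beckmann problem} \cite{BMW}. Congestion on the short paths may push the agents onto paths with many more edges. Our goal is to find how many, in terms of the strength of the congestion and the diameter of the graph.

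Chang-Lara and Zapeta-Tzul gave a bound of this kind in \cite[Section 3.4]{CZ}. If the costs lie between $m>0$ and $M$, their argument shows that the number of edges of any path in the support of the flow is at most $M/m$ times the largest distance from a source to a target. Consider local costs such that
\[
1\leq g_e(s)\leq 1+\kappa s^\beta,
\]
where $s$ is the flow on the edge $e$, $\beta>0$ is fixed, and $\kappa\geq3$. On a graph of diameter $d$ their bound becomes $(1+\kappa)d$.

If one only knows the distance from the source to the target, the factor $\kappa$ cannot be removed, as a long cycle shows (Example \ref{ex:cycle}). An undirected graph of small diameter is different. There, a long route has many shortcuts. All of them must be congested to keep the agents on the route, and only one unit of mass is available to congest them.

Our first result measures this effect. Let $p=1+1/\beta$. Over all undirected graphs of diameter at most $d$, all local costs as above, and all equilibria, the largest number of edges in a route has the order of
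\[
\Lambda(d,\kappa)=\kappa^{\theta_d}\max\{1,\,d-2\lfloor\log_p\ln\kappa\rfloor\},
\qquad
\theta_{2h}=1-\frac1{p^{h}},\quad \theta_{2h+1}=1-\frac{2}{(p+1)p^h}.
\]
The upper bound is Theorem \ref{thm:local} and the matching example is Theorem \ref{thm:local_ex}. The constants depend only on $\beta$, so the result covers every joint regime of $d$ and $\kappa$. It exhibits a threshold at the diameter $2\log_p\ln\kappa$. The longest route is $o(\kappa)$ exactly when $2\log_p\ln\kappa-d\to\infty$. On the other hand, for fixed $\varepsilon>0$ and $d\geq(2+\varepsilon)\log_p\ln\kappa$, the order $\kappa d$ from \cite{CZ} is attained.

A central feature of the model in \cite{CZ} is that the cost may be \textit{non-local}, so that the flow on one edge affects the cost of others. Our second result concerns convex non-local potentials with the same growth. For fixed $d\geq2$, the longest route then has order $\kappa^{\theta_d^*}$, where
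\[
\theta_d^*=\frac{p\,\theta_d}{p-1+\theta_d}\in(\theta_d,1).
\]
Theorems \ref{thm:nonlocal} and \ref{thm:nonlocal_ex} prove this, and also give the sharp dependence on $d$. Table \ref{tab:exp} lists the first exponents. If we allow directed graphs, or drop the convexity of the potential, routes with $\kappa$ edges already occur in diameter three and two respectively (Section \ref{sec:hyp}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccccccc}
$d$ & 1&2&3&4&5&6&7&8\\ \hline
local, $\theta_d$ & $1/3$&$1/2$&$2/3$&$3/4$&$5/6$&$7/8$&$11/12$&$15/16$\\
convex non-local, $\theta_d^*$ & &$2/3$&$4/5$&$6/7$&$10/11$&$14/15$&$22/23$&$30/31$
\end{tabular}
\medskip
\caption{Sharp exponents of $\kappa$ for $\beta=1$.}
\label{tab:exp}
\end{table}

The upper bounds are proved in Section \ref{sec:upper}. They do not use the multiplier of the Beckmann problem, and so they hold for any transport plan. For local costs, the main observation is that a geodesic can only spend a length of order $r$ in a ball of radius $r$ of the equilibrium metric. This limits the number of expensive edges near each ball, and a count of pairs of nodes turns that limit into a recursion on $d$. For non-local potentials, convexity gives a single global estimate, which we localize with a covering argument.

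The examples are constructed in Section \ref{sec:lower}. The local ones use two types of edges. When all the edges must have the same cost $1+\kappa s^\beta$, we obtain the lower bound $\Lambda(d-2,\kappa)$ for $d\geq3$ (Corollary \ref{cor:identical}). This gives the same threshold, but we do not know if the shift in $d$ is necessary. All our results concern the static problem.

\subsection{Related work}

For background on congested transport see \cite[Chapter 4]{S}. The costs $1+\kappa s^\beta$ lead to the very degenerate equations of \cite[Section 3.6]{CZ}, whose continuous counterpart was studied by Brasco, Carlier, and Santambrogio \cite{BCS}. Apart from \cite{CZ}, we are not aware of earlier bounds for the number of edges of equilibrium routes in terms of the diameter.

The length of the paths that carry flow has been considered from other points of view. Jahn, M\"ohring, Schulz, and Stier-Moses \cite{JMSS} impose a bound on it as a fairness constraint in optimal routing. Schild, Rao, and Srivastava \cite{SRS} show that the electrical flow between the endpoints of a random edge has average path length $O(\log^2n)$ in any graph with $n$ nodes.

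The work by Kirousis, Kranakis, Krizanc, and Pelc \cite{KKKP} is the closest to our examples. They consider $n$ equally spaced radio stations on a line, which must communicate within a fixed number $h$ of hops. They show that the least sum of the squared ranges has order $n^{(2^{h+1}-1)/(2^h-1)}$. For $p=2$ and $d=2h$, the squared lengths of the edges in our Lemma \ref{lem:graph} add up to the same order. Nested blocks like the ones in that lemma are standard in this literature, and we claim no novelty for the idea. See also Dinitz, Elkin, and Solomon \cite{DES}, who compare the depth of a tree on a line with the number of edges passing over a point.

In those problems the geometry is prescribed. In ours it is the unknown equilibrium metric, which need not be symmetric or embed in a line. The way we test this metric against a family of paths follows the idea of extremal length, introduced for networks by Duffin \cite{D}.

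\section{Preliminaries}

\subsection{Wardrop equilibria}

Our notation follows \cite{CZ}. Let $G=(N,E)$ be a finite graph with $E\subseteq N\times N$. For an edge $e=(e^-,e^+)$ we write $-e=(e^+,e^-)$. The graph is undirected if $E=-E$, and in that case $e$ and $-e$ still have their own flows and costs.

\textbf{Except in Example \ref{ex:directed}, all graphs are undirected and connected.}

Let $\dist(x,y)$ be the least number of edges of a path from $x$ to $y$. For $Y\subseteq N$, let $\diam Y$ be the largest value of $\dist$ on $Y\times Y$, where the paths may leave $Y$. We write $\diam G$ for $\diam N$.

Given $\xi\colon E\to(0,\infty)$, the length of a path is the sum of $\xi$ over its edges, and $d_\xi(x,y)$ is the least length of a path from $x$ to $y$. The minimizing paths are the geodesics of $\xi$. They do not repeat nodes, and their subpaths are also geodesics.

A path profile $q$ is a probability distribution on the paths of $G$. Its edge flow is $i[q](e):=\sum_{\omega\ni e}q(\omega)$, and its \textit{routes} are the paths with $q(\omega)>0$. A cost is a map $g\colon\R^E_{\geq0}\to[1,\infty)^E$.

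\begin{definition}[Wardrop equilibrium]
A path profile $q$ is an equilibrium for $g$ if all its routes are geodesics of $\xi=g(i[q])$. It goes from $a$ to $b$ if all its routes do.
\end{definition}

The definition puts no restriction on the joint distribution of the endpoints, which is the transport plan. Notice that in an equilibrium $\|i[q]\|_1$ is the average number of edges of a route.

Let $Du(e):=u(e^+)-u(e^-)$ and $\operatorname{div}i(x):=\sum_{e^-=x}i(e)-\sum_{e^+=x}i(e)$. Given probability distributions $\mu,\nu$ on $N$ with disjoint supports, the Beckmann equations for $(i,u)\in\R^E_{\geq0}\times\R^N$ are
\begin{equation}\label{eq:beck}
\begin{cases}
\min\{i,\,g(i)-Du\}=0 \text{ in } E,\\
\operatorname{div}i=\mu-\nu \text{ in } N.
\end{cases}
\end{equation}
The next lemma is contained in \cite[Lemma 3.10 and the proof of Theorem 3.14]{CZ}.

\begin{lemma}\label{lem:beck}
If $(i,u)$ solves \eqref{eq:beck}, then every path in $\{i>0\}$ is a geodesic of $g(i)$, and $i=i[q]$ for an equilibrium $q$ that transports $\mu$ to $\nu$.
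\end{lemma}

\begin{proof}
Every path from $x$ to $y$ has length at least $u(y)-u(x)$, with equality for the paths in $\{i>0\}$. Hence these are geodesics, and $\{i>0\}$ contains no cycle. A flow without cycles and with divergence $\mu-\nu$ decomposes into paths from $\mu$ to $\nu$.
\end{proof}

\begin{remark}
The estimate in \cite[Theorem 3.14]{CZ} is phrased in terms of an inner diameter. By its definition, this quantity only counts the paths in $\{i>0\}$ that realize $\dist$, so it never exceeds $\diam G$. However, the argument in \cite[Corollary 3.12 and Remark 3.13]{CZ} bounds the number of edges of \textit{every} path in $\{i>0\}$. This stronger statement is the one we refer to throughout.
\end{remark}

We will also use the following standard fact.

\begin{lemma}\label{lem:unique}
Let $g=\nabla H$ with $H$ convex, and let $q,q'$ be equilibria from $a$ to $b$. Then the routes of $q'$ are geodesics of $g(i[q])$. If $H$ is strictly convex, then $i[q']=i[q]$.
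\end{lemma}

\begin{proof}
Let $i,i'$ be the flows and $\xi,\xi'$ the metrics. The equilibrium conditions give $\xi\cdot(i'-i)\geq0\geq\xi'\cdot(i'-i)$, while convexity gives $(\xi'-\xi)\cdot(i'-i)\geq0$. So all three inequalities are equalities. In particular $\xi\cdot i'=\xi\cdot i=d_\xi(a,b)$, which is the first claim. Under strict convexity, $(\xi'-\xi)\cdot(i'-i)=0$ forces $i'=i$.
\end{proof}

\subsection{The costs}

We fix $\beta>0$ and the conjugate exponents $p:=1+1/\beta$ and $p':=1+\beta$, so that $(p-1)\beta=1$. From now on $\kappa\geq3$. The letters $c$ and $C$, with or without indices, denote positive constants that depend only on $\beta$.

\begin{definition}[Local cost of order $\kappa$]
A cost is local of order $\kappa$ if $g_e(i)=g_e(i(e))$ for each $e\in E$, and $1\leq g_e(s)\leq1+\kappa s^\beta$ for all $s\geq0$.
\end{definition}

\begin{definition}[Convex potential of order $\kappa$]
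A convex function $H\in C^1(\R^E_{\geq0})$ is a potential of order $\kappa$ if $H(0)=0$, $\nabla H\geq\one$, and
\begin{equation}\label{eq:growth}
H(i)\leq\|i\|_1+\frac{\kappa}{p'}\|i\|_{p'}^{p'}.
\end{equation}
The corresponding cost is $g=\nabla H$.
\end{definition}

A continuous and non-decreasing local cost of order $\kappa$ comes from a convex potential of order $\kappa$. For $\beta=1$, the second class also contains $H(i)=\|i\|_1+\frac12 i\cdot Ai$ for every symmetric matrix $A$ with non-negative entries and eigenvalues in $[0,\kappa]$.

\subsection{The exponents}

For an integer $d\geq0$ let
\[
\delta_d:=\begin{cases}p^{-h}&\text{if } d=2h,\\ \frac{2}{p+1}\,p^{-h}&\text{if } d=2h+1,\end{cases}
\qquad\theta_d:=1-\delta_d,\qquad\theta_d^*:=\frac{p\,\theta_d}{p-\delta_d}.
\]
The sequence $\delta_d$ is decreasing. Let $h_\kappa:=\lfloor\log_p\ln\kappa\rfloor\geq0$, so that
\begin{equation}\label{eq:h}
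p^{h_\kappa}\leq\ln\kappa<p^{h_\kappa+1}.
\end{equation}
For $d\geq1$ we set $\sigma=\sigma(d,\kappa):=\max\{1,d-2h_\kappa\}$ and
\[
\Lambda(d,\kappa):=\sigma\,\kappa^{\theta_d},\qquad\Lambda^*(d,\kappa):=d^{1/p}\sigma^{1/p'}\kappa^{\theta_d^*}.
\]
The following elementary properties are checked in the appendix.

\begin{lemma}\label{lem:Lambda}
Let $d\geq1$ and $\kappa\geq3$.
\begin{enumerate}
\item $d\leq C\Lambda(d,\kappa)$.
\item $\Lambda(d,A\kappa)\leq A\,\Lambda(d,\kappa)$ for every $A\geq1$.
\item There exists $\kappa_*\geq\kappa$ such that
\[
\kappa_*^{p-1}\Lambda^*(d,\kappa)=\kappa^pd,\qquad c\Lambda^*(d,\kappa)\leq\Lambda(d,\kappa_*)\leq\Lambda^*(d,\kappa).
\]
\end{enumerate}
\end{lemma}

\section{Bounds on the length of a route}\label{sec:upper}

The two theorems of this section apply to every geodesic of the equilibrium metric, whether or not it carries flow.

\begin{theorem}\label{thm:local}
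Let $g$ be a local cost of order $\kappa$, let $q$ be an equilibrium, and let $\omega$ be a geodesic of $g(i[q])$. If $Y$ is a set of nodes of $\omega$ with $\diam Y\leq d$ and $d\geq1$, then
\[
\#Y\leq C\Lambda(d,\kappa).
\]
In particular, if $\diam G\leq d$, then $\omega$ has at most $C\Lambda(d,\kappa)$ edges.
\end{theorem}

\begin{theorem}\label{thm:nonlocal}
Let $\diam G\leq d$ with $d\geq1$, let $H$ be a convex potential of order $\kappa$, and let $q$ be an equilibrium for $\nabla H$. Then every geodesic of $\nabla H(i[q])$ has at most $C\Lambda^*(d,\kappa)$ edges.
\end{theorem}

By Lemma \ref{lem:beck}, these give bounds on the support of the edge flow.

\begin{corollary}
Let $\diam G\leq d$ and let $(i,u)$ solve \eqref{eq:beck}. Every path in $\{i>0\}$ has at most $C\Lambda(d,\kappa)$ edges if $g$ is local of order $\kappa$, and at most $C\Lambda^*(d,\kappa)$ edges if $g$ comes from a convex potential of order $\kappa$.
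\end{corollary}

Both proofs reduce to a counting lemma, whose proof is postponed to Section \ref{sec:count}. To state it, let $\rho$ be a pseudo-metric on $N$. We write $B(x,r):=\{y\in N\ |\ \rho(x,y)\leq r\}$ and $\rho(e):=\rho(e^-,e^+)$, and we define $\lambda_{x,r}\colon E\to[0,\infty)$ by
\[
\lambda_{x,r}(e):=\begin{cases}(\min\{\rho(e),r\}-1)^+&\text{if } e^-\in B(x,r),\\ 0&\text{otherwise.}\end{cases}
\]

\begin{definition}[Regular set]
Given $K\geq3$, a set $X\subseteq N$ is $K$-regular for $\rho$ if for every $x\in X$
\begin{align}
\#(X\cap B(x,r))&\leq2r+1&&\text{for all } r\geq0,\label{eq:R1}\\
\|\lambda_{x,r}\|_p^p&\leq K^{p-1}r&&\text{for all } r\geq1.\label{eq:R2}
\end{align}
\end{definition}

The first condition says that $X$ is at least as spread out as the integers. The second says that there are few long edges near $X$. Both pass to subsets.

\begin{lemma}[Counting lemma]\label{lem:count}
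If $X$ is $K$-regular for some pseudo-metric, and $\diam X\leq d$ with $d\geq1$, then $\#X\leq C\Lambda(d,K)$.
\end{lemma}

\subsection{Local costs}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $i=i[q]$ and $\xi=g(i)$, and consider the metric
\[
\rho(x,y):=\max\{d_\xi(x,y),d_\xi(y,x)\}.
\]
We will show that the nodes of $\omega=(x_0,\ldots,x_L)$ form a $K$-regular set for $K=8^\beta\kappa$. The theorem then follows from Lemma \ref{lem:count} and Lemma \ref{lem:Lambda}(2).

As $\omega$ is a geodesic and $\xi\geq1$, we have $\rho(x_k,x_l)\geq|k-l|$. This gives \eqref{eq:R1}.

To prove \eqref{eq:R2}, fix $x\in N$ and $r\geq1$. Let $T$ be the set of edges with at least one endpoint in $B(x,r)$. Consider a route $\bar\omega$ that meets this ball, and let $y$ and $z$ be its first and last nodes in it. The part of $\bar\omega$ between them has length
\[
d_\xi(y,z)\leq d_\xi(y,x)+d_\xi(x,z)\leq2r.
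\]
Outside of this part, at most two edges of $\bar\omega$ belong to $T$. So the sum of $\min\{\xi(e),r\}$ over the edges of $\bar\omega$ in $T$ is at most $4r$. Averaging with respect to $q$,
\begin{equation}\label{eq:ball}
\sum_{e\in T}i(e)\min\{\xi(e),r\}\leq4r.
\end{equation}

For each edge $e$ with $\lambda_{x,r}(e)>0$, choose $e'\in\{e,-e\}$ such that $\xi(e')\geq\rho(e)$. Then $e'\in T$, and we have the two bounds
\[
\lambda_{x,r}(e)\leq\xi(e')-1\leq\kappa\,i(e')^\beta,\qquad\lambda_{x,r}(e)\leq\min\{\xi(e'),r\}.
\]
Since $(p-1)\beta=1$, they imply
\[
\lambda_{x,r}(e)^p\leq\kappa^{p-1}i(e')\min\{\xi(e'),r\}.
\]
Each edge is chosen at most twice. By \eqref{eq:ball} we get $\|\lambda_{x,r}\|_p^p\leq8\kappa^{p-1}r=K^{p-1}r$.
\end{proof}

\begin{remark}
The empty edges do not need to have the same cost. Suppose that $1\leq g_e(s)\leq b+\kappa s^\beta$ for an integer $b\geq1$. The proof of \eqref{eq:R2} applies to $\xi/b$, and \eqref{eq:R1} holds for the nodes $x_k$ with $k$ in a fixed class modulo $b$. Hence Theorem \ref{thm:local} remains true with $Cb$ in place of $C$.
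\end{remark}

\subsection{Non-local potentials}

Now an edge may be expensive without carrying any flow, and \eqref{eq:ball} no longer limits the number of expensive edges. Convexity provides a global substitute.

\begin{lemma}\label{lem:energy}
Under the hypotheses of Theorem \ref{thm:nonlocal}, the metric $\xi=\nabla H(i[q])$ satisfies
\[
\|\xi-\one\|_p^p\leq p^{p'}\kappa^pd.
\]
\end{lemma}

\begin{proof}
Let $i=i[q]$ and $j=((\xi-\one)/\kappa)^{p-1}$. By \eqref{eq:growth} and the convexity of $H$,
\[
\frac{\kappa^{1-p}}{p}\|\xi-\one\|_p^p=(\xi-\one)\cdot j-\frac{\kappa}{p'}\|j\|_{p'}^{p'}\leq\xi\cdot j-H(j)\leq\xi\cdot i-H(i).
\]

Replace each route of $q$ by a path with the same endpoints and the least number of edges. Let $i'$ be the resulting edge flow. Then $i'\leq1$ and $\|i'\|_1\leq\min\{d,\|i\|_1\}$. Also $\xi\cdot i\leq\xi\cdot i'$, because the routes are geodesics. From $H(0)=0$ and $\nabla H\geq\one$ we have $H(i)\geq\|i\|_1$. Therefore
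\[
\xi\cdot i-H(i)\leq(\xi-\one)\cdot i'\leq\|\xi-\one\|_p\|i'\|_{p'}\leq\|\xi-\one\|_p\,d^{1/p'}.
\]
The two displays give $\|\xi-\one\|_p^{p-1}\leq p\kappa^{p-1}d^{1/p'}$. We conclude by raising to the power $p'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlocal}]
Let $(x_0,\ldots,x_L)$ be a geodesic of $\xi=\nabla H(i[q])$. The numbers $d_\xi(x_0,x_k)$ increase by at least one at each step. So there is a non-decreasing $1$-Lipschitz function $\phi$ with $\phi(d_\xi(x_0,x_k))=k$ for every $k$. Let
\[
v(x):=\phi(d_\xi(x_0,x)),\qquad\rho(x,y):=|v(x)-v(y)|.
\]
Every subset of $\{x_0,\ldots,x_L\}$ satisfies \eqref{eq:R1}. Moreover $Dv\leq\xi$, so that $\rho(e)\leq\max\{\xi(e),\xi(-e)\}$.

Let $\pi$ be the measure on $\R$ that, for each edge $e$, puts the mass $((\rho(e)-1)^+)^p$ at the point $v(e^-)$. Write $\Lambda^*=\Lambda^*(d,\kappa)$. By Lemma \ref{lem:energy} and Lemma \ref{lem:Lambda}(3),
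\[
\pi(\R)\leq2\|\xi-\one\|_p^p\leq2p^{p'}\kappa_*^{p-1}\Lambda^*.
\]

Let $K:=(12p^{p'})^\beta\kappa_*$. We call $k\in\{0,\ldots,L\}$ exceptional if
\[
\pi([k-r,k+r])>K^{p-1}r\quad\text{for some } r\geq1.
\]
Choose one such interval for each exceptional $k$, and extract a minimal subfamily with the same union. No point belongs to more than two intervals of this subfamily, and an interval of radius $r\geq1$ contains at most $3r$ integers. Hence the number of exceptional indices is at most $6K^{1-p}\pi(\R)\leq\Lambda^*$.

Since $\|\lambda_{x_k,r}\|_p^p\leq\pi([k-r,k+r])$, the nodes with non-exceptional indices form a $K$-regular set. Lemmas \ref{lem:count} and \ref{lem:Lambda} now give
\[
L+1\leq\Lambda^*+C\Lambda(d,K)\leq C'\Lambda^*.\qedhere
\]
\end{proof}

\subsection{The counting lemma}\label{sec:count}

Fix a non-empty $K$-regular set $X$. For $d\geq0$, let $n_d$ be the largest size of a subset $Y\subseteq X$ with $\diam Y\leq d$. Then $n_0=1$, and for every $z\in N$ and $a\geq0$
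\begin{equation}\label{eq:hopball}
\#\{x\in X\ |\ \dist(x,z)\leq a\}\leq n_{2a}.
\end{equation}
Here we have used that $G$ is undirected. We begin with a recursive inequality for these numbers.

\begin{lemma}\label{lem:rec}
Let $d\geq1$, $0\leq2h\leq d$, and $n=n_d$. If $n>10d$, then
\begin{equation}\label{eq:rec}
\Big(\frac nK\Big)^{1/p'}\leq128\sum_{a=0}^{h-1}\Big(\frac{n_{2a}}{n}\Big)^{1/p}+64\,(d-2h)^{1/p'}\min\Big\{1,\frac{n_{2(d-h-1)}}{n}\Big\}^{2/p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y\subseteq X$ with $\#Y=n$ and $\diam Y\leq d$. Let $W$ be the least radius such that $\#(Y\cap B(o,W))>n/2$ for some $o\in Y$, and fix such a center $o$. By \eqref{eq:R1} we have $W>(n-2)/4$. As $n>10d$, this gives
\[
W\geq2d,\qquad W\geq n/8.
\]

Consider the set of pairs
\[
P:=\{(x,y)\in Y\times Y\ |\ x\in B(o,W),\ \rho(x,y)\geq W\}.
\]
By the minimality of $W$, each $x\in Y$ has at most $n/2$ nodes $y\in Y$ with $\rho(x,y)<W$. Hence $\#P\geq n^2/4$. For each $(x,y)\in P$ we fix a path from $x$ to $y$ with the least number of edges, which is at most $d$.

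Let $\lambda=\lambda_{o,2W}$. Follow the path of $(x,y)$ up to its first node $z$ with $\rho(x,z)\geq W$. All the edges used so far start in $B(o,2W)$. By the triangle inequality, the sum of $\min\{\rho(e),2W\}$ over them is at least $W$. Therefore the sum of $\lambda$ along the path is at least $W-d\geq W/2$.

Let $f(e)$ be the number of pairs whose path uses the edge $e$. Adding over $P$, and using H\"older's inequality and \eqref{eq:R2},
\[
\frac{n^2W}{8}\leq\lambda\cdot f\leq(2K^{p-1}W)^{1/p}\|f\|_{p'}.
\]
Since $W\geq n/8$, it follows that
\begin{equation}\label{eq:f}
\Big(\frac nK\Big)^{1/p'}\leq\frac{64}{n^2}\|f\|_{p'}.
\end{equation}

To estimate $\|f\|_{p'}$, write $f=f_1+\cdots+f_d$, where $f_j(e)$ counts the pairs whose path has $e$ as its $j$-th edge. Then $\|f_j\|_1\leq n^2$, and any pair $(x,y)$ counted in $f_j(e)$ satisfies
\[
\dist(x,e^-)\leq j-1,\qquad\dist(e^+,y)\leq d-j.
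\]
We combine this with \eqref{eq:hopball} and the inequality $\|\cdot\|_{p'}\leq\|\cdot\|_1^{1/p'}\|\cdot\|_\infty^{1/p}$.

For $0\leq a<h$ and $j\in\{a+1,d-a\}$, we get $\|f_j\|_\infty\leq n\,n_{2a}$. Hence
\[
\|f_j\|_{p'}\leq n^2(n_{2a}/n)^{1/p}.
\]
We treat the remaining positions together, by letting $\bar f=\sum_{h<j\leq d-h}f_j$. Then $\|\bar f\|_1\leq(d-2h)n^2$. No path repeats an edge, and both $j-1$ and $d-j$ are at most $d-h-1$ in this range. So $\|\bar f\|_\infty\leq\min\{n,n_{2(d-h-1)}\}^2$ and
\[
\|\bar f\|_{p'}\leq n^2(d-2h)^{1/p'}\min\{1,n_{2(d-h-1)}/n\}^{2/p}.
\]
Adding these bounds in \eqref{eq:f} gives \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We must show that $n_d\leq C\Lambda(d,K)$. Let $t_h:=K^{-p^{-h}}$. For $h\leq h_K$ we have $t_h\leq\exp(-1)$ by \eqref{eq:h}, and then
\begin{equation}\label{eq:sum}
\sum_{a=0}^{h-1}t_a^{1/p}=\sum_{k=0}^{h-1}t_h^{\,p^k}\leq t_h\sum_{k=0}^\infty\exp(1-p^k)=Ct_h.
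\end{equation}

\textbf{Case 1:} $d=2h$ with $h\leq h_K$. We prove by induction that $n_{2h}\leq AKt_h$, for a constant $A\geq1$ depending only on $\beta$. For $h=0$ we have $n_0=1=Kt_0$.

Let $h\geq1$ and $n=n_{2h}$, so that $\Lambda(d,K)=Kt_h$. If $n\leq10d$, then $n\leq C_1Kt_h$ by Lemma \ref{lem:Lambda}(1). Otherwise \eqref{eq:rec}, the inductive hypothesis, and \eqref{eq:sum} give
\[
(n/K)^{1/p'}\leq C_2(AK/n)^{1/p}\,t_h,\qquad\text{that is,}\qquad n\leq C_2A^{1/p}Kt_h.
\]
The constants $C_1$ and $C_2$ do not depend on $A$. So the induction closes with $A=\max\{1,C_1,C_2^{p'}\}$.

In the other two cases we may assume that $n=n_d>10d$, again by Lemma \ref{lem:Lambda}(1).

\textbf{Case 2:} $d=2h+1$ with $h\leq h_K$. By \eqref{eq:rec}, Case 1, and \eqref{eq:sum},
\[
(n/K)^{1/p'}\leq C(K/n)^{1/p}\,t_h+C(Kt_h/n)^{2/p}.
\]
One of the two terms on the right is at least half of the left-hand side. Hence $n\leq CKt_h$ or $n\leq CKt_h^{2/(p+1)}$. As $t_h<1$ and $p>1$, in both cases $n\leq CKt_h^{2/(p+1)}=C\Lambda(d,K)$.

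\textbf{Case 3:} $d\geq2h_K+2$. We apply \eqref{eq:rec} with $h=h_K$ and bound the minimum by one. With $\sigma=d-2h_K$, Case 1 and \eqref{eq:sum} give
\[
(n/K)^{1/p'}\leq C(K/n)^{1/p}+C\sigma^{1/p'}.
\]
Hence $n\leq C\sigma K$. Finally, $\delta_d\leq p^{-h_K-1}$ and \eqref{eq:h} imply $K\leq\exp(1)K^{\theta_d}$, so that $n\leq C\Lambda(d,K)$.
\end{proof}

\section{Extremal examples}\label{sec:lower}

In this section we show that both upper bounds are attained. All the examples start from the same graph, a path with nested shortcuts.

\subsection{A path with shortcuts}

Given an undirected graph $F$ on $\{0,\ldots,L\}$ and $k\in\{1,\ldots,L\}$, we say that an edge $(x,y)$ \textit{crosses} $k$ if $x<k\leq y$. We define
\[
\load(k):=\sum_{(x,y)\text{ crosses }k}(y-x)^{p-1}.
\]
Notice that the sum of the loads is the sum of $(y-x)^p$ over the edges with $x<y$.

\begin{lemma}\label{lem:graph}
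There is a constant $C_0$ with the following property. Given $d\geq1$, $K\geq3$, and an integer $0\leq L<\Lambda(d,K)$, there exists a graph $F$ on $\{0,\ldots,L\}$ that contains the path $(0,1,\ldots,L)$ and satisfies:
\begin{enumerate}
\item $\diam F\leq d$, and $\dist(0,x)\leq\lceil d/2\rceil$ for every node $x$.
\item $\load(k)\leq C_0K^{p-1}$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=0.8cm]
\draw (0,0)--(15,0);
\foreach \x in {0,...,15} {\fill (\x,0) circle (1.7pt);}
\foreach \x/\y in {0/2,0/3,4/6,4/7,8/10,8/11,12/14,12/15} {\draw (\x,0) to[bend left=50] (\y,0);}
\foreach \x in {4,8,12} {\draw[thick] (0,0) to[bend right=28] (\x,0);}
\node[left] at (0,0) {$0$};
\node[right] at (15,0) {$L$};
\end{tikzpicture}
\caption{The construction of Lemma \ref{lem:graph} with two levels, drawn for $\ell_1=4$ and $\ell_2=16$. Every node is within two edges of $0$.}
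\label{fig:graph}
\end{figure}

\begin{proof}
Let $h:=\min\{\lfloor d/2\rfloor,h_K\}$. For $0\leq j\leq h$ let
\[
r_j:=2^{j-h}K^{1-p^{-j}},
\]
and let $\ell_j$ be the least number in $\{1,2,4,\ldots\}$ such that $\ell_j\geq r_j$. Then $\ell_0=1$ and $\ell_{j-1}$ divides $\ell_j$.

Start with the path $(0,\ldots,L)$, whose load is $1$. At each level $j\in\{1,\ldots,h\}$, take every node $x$ that is a multiple of $\ell_{j-1}$ but not of $\ell_j$, and join it to $\ell_j\lfloor x/\ell_j\rfloor$. See Figure \ref{fig:graph}. We call the multiples of $\ell_h$ \textit{hubs}. Every node is within $h$ edges of a hub.

If $\ell_j=1$, there are no edges of level $j$. Otherwise $\ell_j<2r_j$. At most $\ell_j/\ell_{j-1}$ edges of level $j$ cross a given $k$, and each has length less than $\ell_j$. So their load is at most
\[
\frac{\ell_j^p}{\ell_{j-1}}\leq2^p\frac{r_j^p}{r_{j-1}}=2^{p+1}\,2^{-(p-1)(h-j)}K^{p-1}.
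\]
The sum over $j$ is at most $CK^{p-1}$.

It remains to connect any two hubs by a path with at most $\lceil(d-2h)/2\rceil$ edges, adding a load of at most $CK^{p-1}$. Since $0$ is a hub, this will also prove (1).

\textbf{Case 1:} $d=2h$. Then $L<\Lambda(d,K)=r_h\leq\ell_h$, so $0$ is the only hub.

\textbf{Case 2:} $d=2h+1$. We join all the pairs of hubs. If there is more than one hub, then $L\geq\ell_h$ and there are at most $2L/\ell_h$ of them. Using $L<K^{\theta_d}$, the added load is at most
\[
(2L/\ell_h)^2L^{p-1}\leq4K^{(p+1)\theta_d-2(1-p^{-h})}=4K^{p-1}.
\]

\textbf{Case 3:} $d\geq2h+2$. Then $h=h_K$, $\sigma=d-2h$, and $L<\sigma K$. By \eqref{eq:h} we have $\exp(-p)K\leq\ell_h\leq2K$. Let $R\in[2K,4K]$ be a multiple of $\ell_h$, and join two hubs whenever they differ by at most $R$. Any two hubs are then within $\lceil L/R\rceil\leq\lceil\sigma/2\rceil$ edges. The added load is at most $(R/\ell_h)^2R^{p-1}\leq CK^{p-1}$.
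\end{proof}

\subsection{Local costs}

\begin{theorem}\label{thm:local_ex}
For every $d\geq1$ and $\kappa\geq3$ there are a graph $G$ with $\diam G\leq d$, two nodes $a,b$, and a local cost with
\[
g_e(s)=1+s^\beta\quad\text{or}\quad g_e(s)=1+\kappa s^\beta\qquad\text{for each } e\in E,
\]
such that the following holds. There is an equilibrium from $a$ to $b$, all such equilibria have the same edge flow $i$, and $i\geq1/2$ along a path with at least $c\Lambda(d,\kappa)$ edges. In particular, the average route has at least $c\Lambda(d,\kappa)/2$ edges.
\end{theorem}

\begin{proof}
These costs come from a strictly convex potential, so the uniqueness of the flow follows from Lemma \ref{lem:unique}.

Let $A:=\max\{1,4(2C_0)^\beta\}$. If $\kappa<3A$, then $\Lambda(d,\kappa)\leq3Ad$, and a path with $d$ edges is already an example. Otherwise, let $K=\kappa/A$ and let $L$ be the largest integer less than $\Lambda(d,K)$. As $\Lambda(d,K)>1$, Lemma \ref{lem:Lambda}(2) gives
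\[
L\geq\tfrac12\Lambda(d,K)\geq\tfrac1{2A}\Lambda(d,\kappa).
\]
Let $G=F$ be the graph from Lemma \ref{lem:graph}, with $a=0$ and $b=L$. By the choice of $A$,
\begin{equation}\label{eq:load}
(4/\kappa)^{p-1}\load(k)\leq1/2\qquad\text{for every } k.
\end{equation}
We assign the cost $1+s^\beta$ to the edges between consecutive nodes, and $1+\kappa s^\beta$ to all the others.

We solve \eqref{eq:beck} by a fixed point argument for the increments of $u$. Given $z\in[1,2]^L$, let $u(x):=z_1+\cdots+z_x$. On each edge $e=(x,y)$ with $y\geq x+2$ define
\begin{equation}\label{eq:shortcut}
i(e):=\Big(\frac{Du(e)-1}{\kappa}\Big)^{p-1},
\end{equation}
so that $g_e(i(e))=Du(e)$. Let $T_k(z)$ be the total flow of those among these edges that cross $k$. Since $Du(e)\leq2(y-x)$, we get from \eqref{eq:load} that $0\leq T_k(z)\leq1/2$. Therefore
\[
z\mapsto\big(1+(1-T_k(z))^\beta\big)_{k=1}^L
\]
is a continuous map of $[1,2]^L$ into itself. Let $z$ be a fixed point, given by Brouwer's theorem.

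Set $i(k-1,k):=1-T_k(z)\geq1/2$, and $i(x,y):=0$ whenever $x>y$. The fixed point equation says that $g_e(i(e))=Du(e)$ also holds on the edges $e=(k-1,k)$. On the edges with $x>y$ we have $Du<0$. The total flow that crosses each $k$ is one, so $\operatorname{div}i=\one_0-\one_L$. Hence $(i,u)$ solves \eqref{eq:beck}, and Lemma \ref{lem:beck} provides the equilibrium.
\end{proof}

At the price of two more units of diameter, we can use a single type of edge. The equations \eqref{eq:beck} then reduce to $\operatorname{div}\big(((Du-1)^+)^{p-1}\big)=\kappa^{p-1}(\mu-\nu)$.

\begin{corollary}\label{cor:identical}
Let $d\geq3$ and $\kappa\geq3$. There are a graph $G$ with $\diam G\leq d$ and two nodes $a,b$ such that, for the cost $1+\kappa s^\beta$ on all the edges, there is an equilibrium from $a$ to $b$, and every such equilibrium satisfies $\|i[q]\|_1\geq c\Lambda(d-2,\kappa)$.
\end{corollary}

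\begin{proof}
As before, we may assume that $\kappa\geq3A$. Take $L$ and $F$ from the previous proof, with $d-2$ in place of $d$. For each $k\in\{1,\ldots,L\}$ add $n:=\lceil\kappa^{p-1}\rceil$ new nodes, each adjacent to $k-1$ and $k$. The resulting graph has diameter at most $d$.

Given $z\in[2,4]^L$, define $u$ on $F$ as before, and let $u=(u(k-1)+u(k))/2$ at the new nodes between $k-1$ and $k$. Use \eqref{eq:shortcut} on all the edges $(x,y)$ of $F$ with $x<y$, and let $T_k(z)$ be the total flow of those that cross $k$. By \eqref{eq:load}, $0\leq T_k(z)\leq1/2$. Send the flow $(1-T_k(z))/n$ from $k-1$ to $k$ through each new node, and no flow on the remaining edges.

This solves \eqref{eq:beck} with $\mu=\one_0$ and $\nu=\one_L$ provided that
\[
z_k=2+2\kappa\big((1-T_k(z))/n\big)^\beta\qquad\text{for every } k.
\]
The right-hand side belongs to $[2,4]$ because $n^\beta\geq\kappa$, so Brouwer's theorem applies again. Finally $\|i\|_1\geq\sum_k2(1-T_k(z))\geq L$, and the flow is unique by Lemma \ref{lem:unique}.
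\end{proof}

\subsection{Non-local potentials}

In the next example the shortcuts are empty. They are made expensive by the flow on a separate access road.

\begin{theorem}\label{thm:nonlocal_ex}
For every $d\geq2$ and $\kappa\geq3$ there are a graph $G$ with $\diam G\leq d$, two nodes $a,b$, and a convex potential of order $\kappa$, with exactly one equilibrium from $a$ to $b$. This equilibrium has a single route, with at least $c\Lambda^*(d,\kappa)$ edges.
\end{theorem}

\begin{proof}
Let $L:=\lfloor c_1\Lambda^*(d,\kappa)\rfloor$ for a small constant $c_1$. By Lemma \ref{lem:Lambda}(3) we can assume that $L<\Lambda(d,\kappa_*)$. Let $F$ be the graph from Lemma \ref{lem:graph} with $K=\kappa_*$. We call its edges $(x,y)$ with $y\geq x+2$ shortcuts. They satisfy
\begin{equation}\label{eq:total}
\sum_{\text{shortcuts}}(y-x)^p\leq LC_0\kappa_*^{p-1}\leq c_1C_0\kappa^pd.
\end{equation}

Let $J:=\lfloor d/2\rfloor\geq d/3$. We obtain $G$ by attaching to $F$ a path with $J$ edges from a new node $a$ to the node $0$. By Lemma \ref{lem:graph}(1), $\diam G\leq d$. Let $b=L$.

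Let $\tau:=2^{\beta/p}\kappa^{-1}J^{-1/p}$, and define $w\in\R^E_{\geq0}$ by
\[
w(e):=\begin{cases}(2J)^{-1/p}&\text{on the $J$ edges of the path from $a$ to $0$},\\ \tau(y-x)&\text{on each shortcut } e=(x,y),\\ 0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:total}, $\|w\|_p^p\leq\frac12+3\cdot2^\beta c_1C_0\leq1$ if $c_1$ is small. Then H\"older's inequality shows that
\[
H(i):=\|i\|_1+\frac{\kappa}{p'}(w\cdot i)^{p'}
\]
is a convex potential of order $\kappa$. Its gradient is $\nabla H(i)=\one+\kappa(w\cdot i)^\beta w$.

Let $\omega$ be the path that goes from $a$ to $0$ and continues along $(0,1,\ldots,L)$, and let $i$ be the unit flow on $\omega$. Then $w\cdot i=2^{-1/p}J^{1/p'}$, so that $\kappa(w\cdot i)^\beta\tau=1$. Hence each edge $(k-1,k)$ costs $1$, and each shortcut $(x,y)$ costs $1+(y-x)$. It follows that $\omega$ is the only geodesic of $\nabla H(i)$ from $a$ to $b$.

The profile concentrated on $\omega$ is therefore an equilibrium, and by Lemma \ref{lem:unique} there is no other. Its route has $J+L\geq L+1>c_1\Lambda^*(d,\kappa)$ edges.
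\end{proof}

\begin{remark}
Fix an even $d$ and let $\kappa$ be large. Then we are in Case 1 of Lemma \ref{lem:graph}, and the shortcuts can be drawn above the path without crossings. So the exponents $\theta_d$ and $\theta_d^*$ for even $d$ are attained by planar graphs.
\end{remark}

\subsection{The role of the hypotheses}\label{sec:hyp}

We finish with three examples in which the linear dependence on $\kappa$ from \cite{CZ} cannot be improved. In all of them the nodes are $\{0,\ldots,L\}$ with $L=\lceil\kappa\rceil<1+\kappa$, and the mass goes from $0$ to $L$.

\begin{example}[Adjacent source and target]\label{ex:cycle}
Consider the cycle formed by the path $(0,\ldots,L)$ and the edge between $0$ and $L$, with the cost $1+\kappa s^\beta$ on all the edges. By continuity, there exists $s\in(0,1)$ such that
\[
L(1+\kappa s^\beta)=1+\kappa(1-s)^\beta.
\]
Sending the mass $s$ along the path and $1-s$ along the direct edge is an equilibrium. It has a route with $L$ edges, although $\dist(0,L)=1$.
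\end{example}

\begin{example}[Directed graphs]\label{ex:directed}
Take the edges $(k-1,k)$, the edge $(0,L)$, and all the edges $(y,x)$ with $x<y$. Any $x$ reaches any $y$ by way of $0$ and $L$, so this directed graph has diameter at most three. With the same cost, the profile from Example \ref{ex:cycle} is still an equilibrium. Indeed, it solves \eqref{eq:beck} with $u(k)=k(1+\kappa s^\beta)$, as $Du<0$ on the edges that go backwards.
\end{example}

\begin{example}[Non-convex potentials]
Let $\beta=1$. Take the path $(0,\ldots,L)$ and join $0$ to every other node, so that the diameter is two. Let
\[
H(i):=\|i\|_1+\frac{\kappa}{L}\Big(\sum_{k=1}^Li(k-1,k)\Big)\Big(\sum_{y=2}^Li(0,y)\Big).
\]
We have $H(0)=0$ and $\nabla H\geq\one$, and \eqref{eq:growth} follows from the Cauchy--Schwarz inequality. At the unit flow on the path, each edge of the path costs $1$, and each edge $(0,y)$ with $y\geq2$ costs $1+\kappa>L$. So this is an equilibrium whose route has $L\geq\kappa$ edges. For a convex potential, Theorem \ref{thm:nonlocal} allows at most $C\kappa^{2/3}$.
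\end{example}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:Lambda}]
From the definition of $\sigma$,
\begin{equation}\label{eq:dsigma}
1\leq d/\sigma\leq2h_\kappa+1.
\end{equation}
Since $\theta_d\geq\theta_1>0$, we have $2h_\kappa+1\leq C\kappa^{\theta_d}$, which proves (1). For (2), we use that $\sigma(d,\cdot)$ is non-increasing and that $A^{\theta_d}\leq A$.

For (3), let
\[
\kappa_*:=\kappa^{p/(p-\delta_d)}(d/\sigma)^{1/p}\geq\kappa.
\]
A direct computation gives $\kappa_*^{p-1}\Lambda^*(d,\kappa)=\kappa^pd$ and
\[
\frac{\Lambda(d,\kappa_*)}{\Lambda^*(d,\kappa)}=\frac{\sigma(d,\kappa_*)}{\sigma(d,\kappa)}\Big(\frac d\sigma\Big)^{-\delta_d/p}.
\]
Both factors on the right are at most one. The second is bounded from below because $\delta_d\leq p^{-(d-1)/2}$, and so $d^{\delta_d}\leq C$. For the first, \eqref{eq:dsigma} gives
\[
\ln\kappa_*\leq p'\ln\kappa+\ln(2h_\kappa+1)\leq C\ln\kappa.
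\]
Hence $h_{\kappa_*}\leq h_\kappa+C$, and $\sigma(d,\kappa)\leq\sigma(d,\kappa_*)+2C\leq(1+2C)\,\sigma(d,\kappa_*)$.
\end{proof}

\end{document}
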